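\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\fs}{\mathfrak s}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title{\bf\Large Asymptotically Sharp Restricted Isometry Bounds for Every Regularizer, with Applications to Power-Scale Variation Minimization
\footnotetext{2020 {\it Mathematics Subject Classification}. Primary 94A12; Secondary 94A08, 90C26, 90C46.
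\endgraf {\it Key words and phrases.} compressed sensing, restricted isometry property, null vector, image reconstruction, power-scale variation.}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\vspace{-1.2cm}
\begin{center}
\begin{minipage}{13.5cm}
{\small\textbf{Abstract}\quad
We determine, up to a factor $1+O(r^{-1/2})$, the smallest restricted isometry constant $\delta_r$ of a matrix that annihilates a prescribed vector $h$. It is given by an explicit optimization over the splittings of $h$ into two complex vectors that are $r$-sparse in a fractional sense. This result and its method have three consequences. (i) For every regularizer and every class of images, one formula gives, up to the same factor, the sharp restricted isometry bound under which global minimization recovers the gradient exactly and stably. (ii) For the anisotropic power-scale variation PSV$_{a,p}$, the bound of order $ts$ has a closed form for all $a$, $p$ and $t\ge4/3$, valid for every $s$ and sharp as $s\to\infty$. It does not depend on $a$ if the jumps of the image may be arbitrarily small. If they are bounded below and $t\ge2$, it increases to $1$ as $a$ decreases to $0$. (iii) For the isotropic total variation, with sparsity counted entrywise, the asymptotically sharp bound of order $2s$ is $\sqrt2-1$, whereas the anisotropic one is $1/\sqrt2$.}
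\end{minipage}
\end{center}

\tableofcontents

\section{Introduction}

Most methods for reconstructing an image from incomplete data minimize a regularizer over the images that fit the data. The classical choice is the total variation (TV) of Rudin, Osher, and Fatemi \cite{ROF}, and many nonconvex substitutes have been proposed. A standard way to compare them is to ask how ill-conditioned the measurements may be before recovery fails. So far, this question has been answered separately for a few regularizers. We answer it for all of them at once, up to an error that vanishes as the sparsity order grows.

\subsection{Sharp RIP Bounds in Compressed Sensing}

The conditioning is measured by the restricted isometry property (RIP) of Cand\`es and Tao \cite{CT05}.

\begin{definition}
Let $A\in\R^{K\times n}$ and $1\le r\le n$. The \emph{restricted isometry constant} $\delta_r(A)$ is the least $\delta\ge0$ such that
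$$(1-\delta)\|x\|_2^2\le\|Ax\|_2^2\le(1+\delta)\|x\|_2^2$$
for every $x\in\R^n$ that is \emph{$r$-sparse}, that is, has at most $r$ nonzero entries.
\end{definition}

For the recovery of $s$-sparse vectors by $\ell_1$ minimization, Davies and Gribonval \cite{DG09} found counterexamples with $\delta_{2s}$ arbitrarily close to $1/\sqrt2$. Cai and Zhang \cite{CZ14} proved that $\delta_{ts}<\sqrt{(t-1)/t}$ is sufficient and sharp for $t\ge4/3$. They conjectured the bound $t/(4-t)$ for $t<4/3$, which Zhang and Li \cite{ZL18} confirmed. For $\ell_p$ minimization with $p\in(0,1)$, the sharp bound of order $2s$ is due to Zhang and Li \cite{ZL19}. Other orders were studied in \cite{CW19,W20}; to our knowledge, the sharp bound was not known for $t>2$. Sharp bounds for sparsity-restricted and rank-restricted LASSO were recently obtained in \cite{Z26}.

For a general regularizer, Traonmilin and Gribonval \cite{TG18} gave a sufficient RIP condition. Traonmilin, Gribonval, and Vaiter \cite{TGV24} proposed to rank regularizers by their sharp RIP constants. As no formula for that constant was available, they worked with a lower and an upper estimate of it.

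The RIP was brought to TV minimization by Needell and Ward \cite{NW13}. For an image $X\in\R^{N\times N}$, let $\nabla X\in\R^n$, with $n:=2N(N-1)$, list the differences $X_{i+1,j}-X_{i,j}$ and $X_{i,j+1}-X_{i,j}$. One observes $y=A\nabla X+\xi$ with $\|\xi\|_2\le\epsilon$ and, for a regularizer $R$, solves
\begin{equation}\label{eq-P}
\min_{Z\in\R^{N\times N}}R(Z)\quad\text{subject to}\quad\|A\nabla Z-y\|_2\le\epsilon .
\end{equation}

\subsection{Motivations}

Li, Chen, Ge, Huo, and Yang \cite{LCGHY} recently studied \eqref{eq-P} for the \emph{power-scale variation}
\begin{equation}\label{eq-psv}
\|Z\|_{\mathrm{PSV}_{a,p}}:=\sum_{i=1}^n\rho_{a,p}((\nabla Z)_i),\qquad
\rho_{a,p}(u):=\frac{(a+1)|u|^p}{a+|u|^p},
\end{equation}
where $a\in(0,\infty)$ and $p\in(0,1]$; see also \cite{LCGY} and, for $p=1$, \cite{HCGN22}. We also allow $a=\infty$, with $\rho_{\infty,p}(u):=|u|^p$. After a normalization that depends on the unknown image, they proved stable recovery under a condition $\delta_{2s}<\overline\delta$. They also showed that $\overline\delta$ becomes sharp as $a\to\infty$.

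Three questions remain. The bound $\overline\delta$ gets worse as $a$ decreases, although the penalty then approaches $\ell_0$, so what is the true effect of $a$? What happens at other orders? Does the condition cover the isotropic model, which is the one solved numerically in \cite{LCGHY}?

These are instances of one problem. Exact recovery fails precisely when $A$ annihilates a vector $h=\nabla Z-\nabla X\neq0$ with $R(Z)\le R(X)$. Thus every sharp RIP bound is decided by the following question:
\begin{center}
\emph{given $h\ne0$, how small can $\delta_r(A)$ be if $Ah=0$?}
\end{center}
The counterexamples in \cite{DG09,CZ14,ZL19,LCGHY} are multiples of the orthogonal projection onto $h^\perp$. For general $h$, such matrices are far from optimal; see Remark \ref{rem-main}(ii).

\subsection{Contributions}

There is one obvious obstruction. If $h=z+z'$ with $r$-sparse vectors $z$ and $z'$, then $Ah=0$ forces $\|Az\|_2=\|Az'\|_2$, and hence
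$$\delta_r(A)\ge\frac{\|z\|_2^2-\|z'\|_2^2}{\|z\|_2^2+\|z'\|_2^2}.$$
This is useless when $h$ has more than $2r$ nonzero entries. We allow $z$ and $z'$ to be complex, and we count a nonzero entry $z_i$ as $\cos^2(\arg z_i)$. Our main theorem says that, up to a factor $1+O(r^{-1/2})$, the resulting obstructions are valid and \emph{there are no others}. In detail, we prove the following.
\begin{itemize}
\item[(i)] Theorem \ref{thm-main} answers the above question for every $h$ and $r\ge2$, up to that factor. The nearly extremal Gram matrices are diagonal plus rank two. The same formula holds for block sparsity and for low rank (Corollary \ref{cor-rank}).
\item[(ii)] Theorem \ref{thm-every} gives, up to that factor, the sharp RIP bound for the global minimizers of \eqref{eq-P}, for an arbitrary regularizer and an arbitrary class of images.
\item[(iii)] Theorems \ref{thm-psv} and \ref{thm-sharp} give the sharp bound for \eqref{eq-psv} in closed form, for all $a$ and $p$, all orders $ts$ with $t\ge4/3$, and every lower bound on the jumps. Here the sufficient condition loses no factor. Decreasing $a$ never lowers the bound.
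\item[(iv)] Theorem \ref{thm-iso} shows that, with sparsity counted entrywise, the asymptotically sharp bound of order $2s$ for the isotropic TV is $\sqrt2-1$.
\end{itemize}

Fixing a counterexample and then optimizing over the operator is an idea of \cite{DG09} and, in the study of spurious local minima, of \cite{ZSL19}. Averaging the RIP over random sparse vectors goes back to Maurey's empirical method and underlies the sparse convex combinations of \cite{CZ14,ZL19}. What is new here is the family of complex splittings and the proof that it is complete.

\subsection{Organization and Notation}

Section \ref{sec-general} treats null vectors and general regularizers. Section \ref{sec-psv} treats the power-scale variation and the isotropic TV. Section \ref{sec-con} concludes the article.

For $x\in\R^n$, we write $x^*$ for the nonincreasing rearrangement of $(|x_i|)_i$, and $x_T$ for the vector that agrees with $x$ on $T$ and vanishes elsewhere. The symbol $M\preceq M'$ means that $M'-M$ is positive semidefinite. For $r\ge2$ and $0\le\delta<\Delta\le1$, let
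$$\gamma_r:=1+\frac{2+\sqrt r}{r-1}\qquad\text{and}\qquad
\Gamma(\delta,\Delta):=\sqrt{1-\delta}-\sqrt{\frac{1-\Delta}{1+\Delta}(1+\delta)}\in(0,1].$$

\section{Sharp RIP Bounds for General Regularizers}\label{sec-general}

Subsection \ref{sub-pre} introduces splittings. The results are stated in Subsection \ref{sub-main} and proved in Subsection \ref{sub-proof}.

\subsection{Preliminaries}\label{sub-pre}

\begin{definition}
The \emph{fractional sparsity} of $z\in\C^n$ is
$$\fs(z):=\sum_{i:\,z_i\ne0}\frac{(\Re z_i)^2}{|z_i|^2}.$$
An \emph{$r$-splitting} of $h\in\R^n\setminus\{0\}$ is a pair $z,z'\in\C^n$ with $z+z'=h$, $\fs(z)\le r$, and $\fs(z')\le r$. We set
\begin{equation}\label{eq-Delta}
\Delta_r(h):=\sup\left\{\frac{\|z\|_2^2-\|z'\|_2^2}{\|z\|_2^2+\|z'\|_2^2}:\ (z,z')\text{ is an $r$-splitting of }h\right\}.
\end{equation}
\end{definition}

For real $z$, $\fs(z)$ is the usual sparsity. Splittings always exist, because the imaginary parts may be taken large. Moreover, $\Delta_r(h)\in[0,1]$, and it is invariant under scalings, permutations, and sign changes of $h$.

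\begin{lemma}\label{lem-split}
Let $h\neq0$ have nonnegative entries and let $q\in(0,1]$. Suppose that $z\in\C^n$ satisfies $\fs(z)\le r$, $\Re z_i\ge h_i/2$ for all $i$, and $\langle h,2\Re z-h\rangle\ge q\|z\|_2^2$. Then $\Delta_r(h)\ge q/(2-q)$.
\end{lemma}

\begin{proof}
Let $z':=h-z$. Then $|\Re z_i'|\le\Re z_i$ and $|\Im z_i'|=|\Im z_i|$, so $\fs(z')\le\fs(z)$. Also, $\|z\|_2^2-\|z'\|_2^2=\langle h,2\Re z-h\rangle$, so $\|z'\|_2^2\le(1-q)\|z\|_2^2$.
\end{proof}

The next lemma is the construction of \cite{DG09}.

\begin{lemma}\label{lem-proj}
Let $h\ne0$ and $q:=\sum_{i\le r}(h_i^*)^2/\|h\|_2^2$. Then $A:=\sqrt{2/(2-q)}\,(I-hh^T/\|h\|_2^2)$ satisfies $Ah=0$ and $\delta_r(A)\le q/(2-q)$.
\end{lemma}

\begin{proof}
For $r$-sparse $x$, we have $0\le\langle h,x\rangle^2\le q\|h\|_2^2\|x\|_2^2$.
\end{proof}

Finally, we extend the RIP to complex vectors. If $A$ has columns $A_1,\dots,A_n$, let
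$$\|z\|_A^2:=\|A\Re z\|_2^2+\sum_{i=1}^n\|A_i\|_2^2(\Im z_i)^2 .$$
Then $\|\cdot\|_A$ is a seminorm on $\C^n$, viewed as a real vector space.

\begin{lemma}\label{lem-complex}
Let $2\le r\le n$ and $\fs(z)\le r$. Then $\big|\|z\|_A^2-\|z\|_2^2\big|\le\gamma_r\delta_r(A)\|z\|_2^2$.
\end{lemma}

\begin{proof}
Let $\delta:=\delta_r(A)$ and $M:=\delta I\pm(A^TA-I)$. Every $r\times r$ principal submatrix of $M$ is positive semidefinite, and $0\le M_{ii}\le2\delta$. Let $M^\circ$ be $M$ with its diagonal set to zero. If $x$ is supported in a set of size $k$, then
\begin{equation}\label{eq-avg}
x^TM^\circ x\ge-\max\left\{1,\frac{k-1}{r-1}\right\}\sum_iM_{ii}x_i^2 .
\end{equation}
This is clear for $k\le r$. For $k>r$, it follows by averaging $x_T^TMx_T\ge0$ over the $r$-element subsets $T$ of that set.

Let $f:=\Re z$ and $\pi_i:=f_i^2/|z_i|^2$, with $\pi_i:=0$ if $f_i=0$. Take independent $\{0,1\}$-valued variables $\chi_i$ with means $\pi_i$. Put $x_i:=f_i\chi_i/\pi_i$ if $\pi_i>0$, and $x_i:=0$ otherwise. Then $\E\,x^TM^\circ x=f^TM^\circ f$ and $\E x_i^2\le|z_i|^2$.

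The variable $k_i:=\sum_{j\ne i}\chi_j$ is independent of $x_i$, and both its mean and its variance are at most $r$. Hence
$$\E(k_i-r+1)_+\le1+\tfrac12\E|k_i-\E k_i|\le1+\tfrac12\sqrt r .$$
Apply \eqref{eq-avg} with $k=\sum_j\chi_j$, note that $k-1=k_i$ whenever $x_i\ne0$, and take expectations. This gives
$$f^TM^\circ f+\sum_iM_{ii}|z_i|^2\ge-\frac{1+\sqrt r/2}{r-1}\sum_iM_{ii}|z_i|^2\ge-(\gamma_r-1)\delta\|z\|_2^2 .$$
The left-hand side equals $\delta\|z\|_2^2\pm(\|z\|_A^2-\|z\|_2^2)$, which proves the lemma.
\end{proof}

\subsection{Null Vectors and Recovery under the RIP Framework}\label{sub-main}

\begin{theorem}\label{thm-main}
Let $2\le r\le n$ and $h\in\R^n\setminus\{0\}$.
\begin{enumerate}
\item[\rm(i)] If $Ah=0$, then $\delta_r(A)\ge\Delta_r(h)/\gamma_r$.
\item[\rm(ii)] If $\Delta_r(h)<\delta<1$, then there is a matrix $A$ with $\ker A=\R h$ and $\delta_r(A)\le\delta$. Moreover, $A^TA$ is a diagonal matrix plus a matrix of rank at most two.
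\end{enumerate}
\end{theorem}

Now let $R:\R^{N\times N}\to(-\infty,\infty]$ be any function and let $\mathcal X$ be any set of images on which $R$ is finite. Define
\begin{equation}\label{eq-DR}
\Delta_r(R,\mathcal X):=\inf\left\{\Delta_r(\nabla Z-\nabla X):\ X\in\mathcal X,\ \nabla Z\ne\nabla X,\ R(Z)\le R(X)\right\},
\end{equation}
with the value $1$ if the set is empty.

\begin{theorem}\label{thm-every}
Let $2\le r\le n$ and $\Delta:=\Delta_r(R,\mathcal X)$.
\begin{enumerate}
\item[\rm(i)] Suppose that $\gamma_r\delta_r(A)<\Delta$. If $X\in\mathcal X$ and $\|A\nabla X-y\|_2\le\epsilon$, then every minimizer $\widehat X$ of \eqref{eq-P} satisfies
$$\|\nabla\widehat X-\nabla X\|_2\le\frac{4\epsilon}{\Gamma(\gamma_r\delta_r(A),\Delta)}.$$
\item[\rm(ii)] If $\Delta<\delta<1$, then there are a matrix $A$ with $\delta_r(A)\le\delta$, an image $X\in\mathcal X$, and an image $Z$ such that $A\nabla Z=A\nabla X$, $\nabla Z\ne\nabla X$, and $R(Z)\le R(X)$.
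\end{enumerate}
\end{theorem}

If the coordinates are partitioned into blocks, the \emph{block} restricted isometry constant of order $r$ is defined by testing on vectors with at most $r$ nonzero blocks. For a linear map on matrices, the \emph{rank} restricted isometry constant is defined by testing on matrices of rank at most $r$, with the Frobenius norm.

\begin{corollary}\label{cor-rank}
The two bounds on $\delta_r$ in Theorem \ref{thm-main} also hold for block constants, with $\Delta_r$ evaluated at the vector of Euclidean norms of the blocks of $h$. They hold for rank constants as well, with $\Delta_r$ evaluated at the vector of singular values of the matrix $h$. Here $n$ is the number of blocks or of singular values.
\end{corollary}

\begin{remark}\label{rem-main}
\begin{enumerate}
\item[(i)] In the $2n$ variables $f_i=\Re z_i$ and $w_i=|z_i|^2\ge f_i^2$, one has $|z_i'|^2=w_i-2h_if_i+h_i^2$. Thus \eqref{eq-Delta} maximizes a linear-fractional function over an explicit convex set, and no enumeration of supports is needed.

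\item[(ii)] For any $r$-splitting, $\|z\|_2-\|z'\|_2\le\|h\|_2$. By the Cauchy--Schwarz inequality, $\|z\|_2+\|z'\|_2\ge\|h\|_1/\sqrt r$. Hence $\Delta_r(h)\le2\sqrt r\|h\|_2/\|h\|_1$. For $h=(1,n^{-3/4},\dots,n^{-3/4})$ and fixed $r$, this tends to $0$ as $n\to\infty$. In contrast, the best multiple of the projection onto $h^\perp$ has $\delta_r\to1$, since the first column of the projection tends to zero and the norms of the others tend to one.

\item[(iii)] Let $\epsilon=0$ and let $R(Z)$ depend only on $\nabla Z$. In \eqref{eq-DR}, replace $R(Z)\le R(X)$ by the condition that $Z$ locally minimizes $R$ on the line through $X$ and $Z$. The result is, up to $\gamma_r$, the sharp bound for the absence of spurious \emph{local} minimizers. Indeed, a local minimizer on the feasible set is one on that line, and the kernel in Theorem \ref{thm-main}(ii) is exactly $\R h$.

\item[(iv)] Splittings can be very simple. Let $r=ts$ with $t\le4/3$, and let $h=h^*$ satisfy $\sum_{i\le s}h_i^2=s$ and $\sum_{i>s}h_i\le s$. For $i\le s$, take $\Re z_i=3h_i/2$ and $|z_i|^2=3h_i^2/t$. For $i>s$, take $\Re z_i=h_i/2$ and $|z_i|^2=h_i/t$. Then $\fs(z)\le ts$, $\|z\|_2^2\le4s/t$, and $\langle h,2\Re z-h\rangle=2s$. Lemma \ref{lem-split} gives $\Delta_r(h)\ge t/(4-t)$. Up to $\gamma_r$, this is the conjecture of \cite{CZ14} proved in \cite{ZL18}.
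\end{enumerate}
\end{remark}

\subsection{Proofs of Theorems \ref{thm-main} and \ref{thm-every} and Corollary \ref{cor-rank}}\label{sub-proof}

The key step turns the absence of a good splitting into the ingredients of a matrix.

\begin{proposition}\label{prop-key}
Let $\Delta_r(h)<\delta<1$, $\lambda:=1-\delta$, and $\Lambda:=1+\delta$. Then there are a diagonal matrix $D$ with entries $D_i\in(\lambda,\Lambda)$ and vectors $u,u',g\in\R^n$ such that
\begin{equation}\label{eq-top}
\sum_{i\in T}\frac{u_i^2}{D_i-\lambda}\le1\quad\text{and}\quad\sum_{i\in T}\frac{u_i'^2}{\Lambda-D_i}\le1\qquad\text{whenever }|T|\le r,
\end{equation}
and such that $G:=D-uu^T+gg^T$ satisfies $Gh=0$ and
\begin{equation}\label{eq-sand}
D-uu^T\preceq G\preceq D+u'u'^T .
\end{equation}
\end{proposition}

\begin{proof}
\emph{Step 1: an auxiliary minimization.} For $f\in\R^n$ and $v\in(0,\infty)^n$, write
$$f':=h-f,\qquad w_i:=f_i^2+v_i,\qquad w_i':=f_i'^2+v_i .$$
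Call $(f,v)$ feasible if
\begin{equation}\label{eq-cons}
\sum_i\frac{f_i^2}{w_i}\le r\quad\text{and}\quad\sum_i\frac{f_i'^2}{w_i'}\le r .
\end{equation}
In this case, $z_i:=f_i+\sqrt{-1}\sqrt{v_i}$ and $z':=h-z$ form an $r$-splitting with $|z_i|^2=w_i$ and $|z_i'|^2=w_i'$. Therefore
\begin{equation}\label{eq-gap}
\sum_i(\Lambda w_i'-\lambda w_i)\ge(\delta-\Delta_r(h))\sum_i(w_i+w_i')\ge\frac{\delta-\Delta_r(h)}2\|h\|_2^2>4n\kappa ,
\end{equation}
where $\kappa>0$ is a constant fixed small enough for the last inequality.

We minimize
$$\Phi(f,v):=\sum_i\left(\Lambda w_i'-\lambda w_i-2\kappa\log v_i\right)$$
over the feasible pairs. Since $\Lambda>\lambda$, the sublevel sets of $\Phi$ are compact subsets of $\R^n\times(0,\infty)^n$, so a minimizer exists. Along the direction that increases all $v_i$, each active constraint in \eqref{eq-cons} has a strictly negative derivative. Hence the Karush--Kuhn--Tucker conditions hold at the minimizer, with multipliers $\nu,\nu'\ge0$. Differentiating in $v_i$ and in $f_i$, we obtain
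\begin{align}
\Lambda-\lambda&=\frac{\nu f_i^2}{w_i^2}+\frac{\nu'f_i'^2}{w_i'^2}+\frac{2\kappa}{v_i},\label{eq-k1}\\
\lambda f_i+\Lambda f_i'&=\frac{\nu f_iv_i}{w_i^2}-\frac{\nu'f_i'v_i}{w_i'^2}.\label{eq-k2}
\end{align}
Complementary slackness gives $\nu\sum_if_i^2/w_i=\nu r$ and $\nu'\sum_if_i'^2/w_i'=\nu'r$.

\emph{Step 2: the choice of $D$, $u$, and $u'$.} Define
$$d_i:=\frac{\nu f_i^2}{w_i^2}+\frac\kappa{v_i},\qquad
\alpha_i:=\frac{\nu f_i}{w_i}+\frac{\kappa f_i}{v_i}=d_if_i+\frac{\nu f_iv_i}{w_i^2},\qquad
\beta:=\sum_id_iw_i=\langle\alpha,f\rangle+n\kappa .$$
Define $d_i'$, $\alpha_i'$, and $\beta'$ in the same way from $\nu'$, $f'$, and $w'$. All of $d_i,d_i',\beta,\beta'$ are positive. By \eqref{eq-k1}, we may set $D_i:=\lambda+d_i=\Lambda-d_i'$. By \eqref{eq-k2},
\begin{equation}\label{eq-Dh}
\alpha_i-\alpha_i'=d_if_i-d_i'f_i'+\lambda f_i+\Lambda f_i'=D_ih_i .
\end{equation}
The Cauchy--Schwarz inequality gives $\alpha_i^2\le(\nu+\kappa f_i^2/v_i)\,d_i$. Thus, for $|T|\le r$,
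$$\sum_{i\in T}\frac{\alpha_i^2}{d_i}\le\nu r+\kappa\sum_i\frac{f_i^2}{v_i}=\langle\alpha,f\rangle\le\beta .$$
The same holds for the primed quantities. Hence $u:=\alpha/\sqrt\beta$ and $u':=\alpha'/\sqrt{\beta'}$ satisfy \eqref{eq-top}.

\emph{Step 3: the choice of $g$.} By \eqref{eq-Dh} and $h_i(f_i-f_i')=w_i-w_i'$,
$$\langle\alpha-\alpha',f-f'\rangle=\sum_iD_i(w_i-w_i')=\beta+\beta'-\sum_i(\Lambda w_i'-\lambda w_i).$$
From this and \eqref{eq-gap}, we deduce that
\begin{align}\label{eq-pos}
\langle\alpha+\alpha',h\rangle&=2\langle\alpha,f\rangle+2\langle\alpha',f'\rangle-\langle\alpha-\alpha',f-f'\rangle\notag\\
&=\beta+\beta'-4n\kappa+\sum_i(\Lambda w_i'-\lambda w_i)>\beta+\beta' .
\end{align}
Consider the two vectors of $\R^2$
$$\omega:=\big(\langle u,h\rangle,\langle u',h\rangle\big)\quad\text{and}\quad\eta:=\big(\omega_1-\sqrt\beta,\ \sqrt{\beta'}\big).$$
We have $\langle\eta,\omega-\eta\rangle=\langle\alpha+\alpha',h\rangle-\beta-\beta'$, so \eqref{eq-pos} says that $\langle\eta,\omega\rangle>\|\eta\|_2^2$. Let
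$$g:=\frac{\eta_1u+\eta_2u'}{\sqrt{\langle\eta,\omega\rangle}} .$$
By the Cauchy--Schwarz inequality, $gg^T\preceq uu^T+u'u'^T$, which gives \eqref{eq-sand}. Finally, $gg^Th=\eta_1u+\eta_2u'$, and hence
$$Gh=Dh-\omega_1u+\eta_1u+\eta_2u'=Dh-\alpha+\alpha'=0 .\qedhere$$
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-main}]
(i) If $Ah=0$, then $\|z\|_A=\|z'\|_A$ for every $r$-splitting. By Lemma \ref{lem-complex},
$$\|z\|_2^2-\|z'\|_2^2\le\gamma_r\delta_r(A)\left(\|z\|_2^2+\|z'\|_2^2\right).$$

(ii) Let $G$ be as in Proposition \ref{prop-key}. For $r$-sparse $x$, \eqref{eq-top} and the Cauchy--Schwarz inequality give
$$\langle u,x\rangle^2\le\sum_i(D_i-\lambda)x_i^2\quad\text{and}\quad\langle u',x\rangle^2\le\sum_i(\Lambda-D_i)x_i^2 .$$
Thus $\lambda\|x\|_2^2\le x^TGx\le\Lambda\|x\|_2^2$ by \eqref{eq-sand}.

By \eqref{eq-sand} again, $G$ is positive definite on $u^\perp$. Since $Gh=0$, we have $h\notin u^\perp$, and so $\R^n=u^\perp\oplus\R h$. It follows that $G$ is positive semidefinite with kernel $\R h$. Take $A:=G^{1/2}$.
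\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-every}]
Part (ii) is immediate from Theorem \ref{thm-main}(ii). For (i), let $\delta':=\gamma_r\delta_r(A)$ and suppose that $h:=\nabla\widehat X-\nabla X\ne0$. Since $X$ is feasible, $\|Ah\|_2\le2\epsilon$ and $\Delta_r(h)\ge\Delta$.

For any $\Delta'\in(\delta',\Delta)$, there is therefore an $r$-splitting with $\|z'\|_2^2\le\frac{1-\Delta'}{1+\Delta'}\|z\|_2^2$. In particular, $\|z\|_2\ge\|h\|_2/2$. By Lemma \ref{lem-complex},
$$2\epsilon\ge\|h\|_A\ge\|z\|_A-\|z'\|_A\ge\Gamma(\delta',\Delta')\|z\|_2\ge\tfrac12\Gamma(\delta',\Delta')\|h\|_2 .$$
Letting $\Delta'\to\Delta$ completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor-rank}]
In the block case, choose in each block a unit vector $e_j$ such that $h=\sum_j\widetilde h_je_j$ with $\widetilde h_j\ge0$. Restricting an operator to the span of the $e_j$ reduces the lower bound to Theorem \ref{thm-main}(i). For the upper bound, take the direct sum of the matrix from Theorem \ref{thm-main}(ii) on that span and the identity on its orthogonal complement.

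In the rank case, we may assume that $h$ is diagonal, with the singular values $\widetilde h$ on the diagonal. Restriction to diagonal matrices gives the lower bound. For the upper bound, apply Proposition \ref{prop-key} to $\widetilde h$, set $D_i:=1$ for $i>n$, and define
$$Q(Y):=\sum_{i\ne j}\frac{D_i+D_j}2Y_{ij}^2+\sum_{i,j\le n}G_{ij}Y_{ii}Y_{jj}.$$
This form is positive semidefinite and vanishes at $h$.

Let $Y$ have rank at most $r$, and let $d_i:=D_i-\lambda$. The matrix with entries $(d_id_j)^{1/4}Y_{ij}$ also has rank at most $r$. Pair it with the diagonal matrix with entries $u_i/\sqrt{d_i}$. By von Neumann's trace inequality and \eqref{eq-top},
$$\Big(\sum_iu_iY_{ii}\Big)^2\le\sum_{i,j}\sqrt{d_id_j}\,Y_{ij}^2\le\sum_{i,j}\Big(\frac{D_i+D_j}2-\lambda\Big)Y_{ij}^2 .$$
With \eqref{eq-sand}, this yields $Q(Y)\ge\lambda\|Y\|_F^2$. The same argument with $u'$ and $\Lambda-D_i$ yields $Q(Y)\le\Lambda\|Y\|_F^2$. A square root of $Q$ is the required map.
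\end{proof}

\section{Sharp RIP Bounds for Power-Scale Variation Minimization}\label{sec-psv}

We now evaluate the sharp bounds for the models of \cite{LCGHY}. The statements are in Subsection \ref{sub-psv} and the proofs are in Subsection \ref{sub-psvproof}.

\subsection{Stable Reconstruction and Its Optimality}\label{sub-psv}

For $\tau\ge0$, let $\Sigma_{s,\tau}$ be the set of images whose gradient is $s$-sparse and has all its nonzero entries of modulus at least $\tau$. The parameters $a\in(0,\infty]$ and $\tau$ enter only through
$$b:=a/\tau^p\in(0,\infty].$$
For $t\ge4/3$, define
\begin{equation}\label{eq-closed}
c(t,b,p):=\max_{0<\zeta\le1}\frac{\zeta^2\left[1-(t-1)\rho_{b,p}(\zeta)\right]}{\zeta^2+\rho_{b,p}(\zeta)},\qquad
\delta^*(t,b,p):=\frac{1-c(t,b,p)}{1+c(t,b,p)} .
\end{equation}
The quotient is positive for small $\zeta$ and tends to $0$ as $\zeta\to0$. Hence the maximum is attained and lies in $(0,1)$.

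In the next three theorems, $R$ is the anisotropic PSV$_{a,p}$ of \eqref{eq-psv}.

\begin{theorem}\label{thm-psv}
Let $r=ts\le n$ be an integer with $t\ge4/3$, and suppose that $\delta_r(A)<\delta^*:=\delta^*(t,b,p)$. If $X\in\Sigma_{s,\tau}$ and $\|A\nabla X-y\|_2\le\epsilon$, then every minimizer $\widehat X$ of \eqref{eq-P} satisfies
$$\|\nabla\widehat X-\nabla X\|_2\le\frac{2\sqrt2\,\epsilon}{\Gamma(\delta_r(A),\delta^*)} .$$
\end{theorem}

\begin{theorem}\label{thm-sharp}
Let $t\ge4/3$ and $\delta>\delta^*(t,b,p)$. For all large $s$, and all $N$ large in terms of $s$, there are a matrix $A$ with $\delta_{\lceil ts\rceil}(A)\le\delta$, an image $X\in\Sigma_{s,\tau}$, and an image $Z$ such that $A\nabla Z=A\nabla X$ and $R(Z)<R(X)$.
\end{theorem}

For gradients that are only approximately sparse, let $\sigma_s(X):=\big(\sum_{i>s}[(\nabla X)_i^*]^p\big)^{1/p}$.

\begin{theorem}\label{thm-comp}
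Let $r=ts\le n$ be an integer with $t\ge4/3$. Suppose that $\delta_r(A)<\delta^*(t,\infty,p)$, and let $\Gamma:=\Gamma(\delta_r(A),\delta^*(t,\infty,p))$. Let $X$ satisfy $\sigma_s(X)^p\le p\Gamma as/36$ and $\|A\nabla X-y\|_2\le\epsilon$. Then, for every minimizer $\widehat X$ of \eqref{eq-P}, the error $h:=\nabla\widehat X-\nabla X$ satisfies
$$\|h\|_2+\frac{\|h\|_1}{\sqrt s}\le C\left[\frac{\sigma_s(X)}{s^{1/p-1/2}}+\epsilon\right],$$
where $C$ depends only on $p$ and $\Gamma$.
\end{theorem}

The \emph{isotropic} PSV$_{a,p}$ groups the (at most two) forward differences at each pixel into a block and applies $\rho_{a,p}$ to the Euclidean norm of each block. The isotropic TV is the case $a=\infty$, $p=1$. In the next theorem, sparsity and the RIP are still counted entrywise, as in \cite{LCGHY}.

\begin{theorem}\label{thm-iso}
\begin{enumerate}
\item[\rm(i)] Let $R$ be the isotropic TV and $2s\le n$. Then $\Delta_{2s}(R,\Sigma_{s,0})\ge\sqrt2-1$. In particular, Theorem \ref{thm-every}(i) applies whenever $\gamma_{2s}\delta_{2s}(A)<\sqrt2-1$.
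\item[\rm(ii)] Let $R$ be the isotropic $\mathrm{PSV}_{a,1}$ with $a\in(0,\infty]$, and let $\delta>\sqrt2-1$. Then the conclusion of Theorem \ref{thm-sharp} holds with $t=2$ and $\tau=0$.
\end{enumerate}
\end{theorem}

\begin{remark}
\begin{enumerate}
\item[(i)] Formula \eqref{eq-closed} contains the known sharp bounds: $\delta^*(t,\infty,1)=\sqrt{(t-1)/t}$ is that of \cite{CZ14}, and $\delta^*(2,\infty,p)$ is that of \cite{ZL19,LCGHY}. For $t=2$, $\tau=0$, and $\epsilon=0$, Theorem \ref{thm-psv} also follows from \cite{ZL19} and the comparison principle of Gribonval and Nielsen \cite{GN07}.

\item[(ii)] For $\tau=0$, the bound does not depend on $a$. In general it is nonincreasing in $b$, because $\rho_{b,p}$ is nonincreasing in $b$ on $[0,1]$. For $t\ge2$, we have $c(t,b,p)\le\sup_\zeta\zeta^2(1/\rho_{b,p}(\zeta)-1)\le b/(b+1)$, so $\delta^*\to1$ as $b\to0$. That the size of the nonzero entries matters for penalties that are not homogeneous was observed, for instance, in \cite{WC16}. Some rounded values for $t=2$ are as follows.
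\begin{center}
\begin{tabular}{c|ccc}
\hline
$(a,p)$&$\overline\delta$ of \cite{LCGHY}&sharp bound, $\tau=0$&sharp bound, $\tau=1$\\
\hline
$(1,1)$&0.577&0.707&0.828\\
$(1,0.5)$&0.779&0.858&0.923\\
\hline
\end{tabular}
\end{center}

\item[(iii)] For $t<4/3$ and integer $ts\ge2$, the sharp bound for exact recovery is $t/(4-t)$ for all $a$, $p$, and $\tau$. Sufficiency follows from the $\ell_1$ theorem of \cite{ZL18} and from \cite{GN07}. Sharpness follows by taking $\zeta=1$ in the proof of Theorem \ref{thm-sharp}, where the energy fraction then tends to $t/2$.

\item[(iv)] The proof of Theorem \ref{thm-comp} uses only $\|Ah\|_2\le2\epsilon$ and $R(\widehat X)\le R(X)$. It thus remains valid when further measurements are added to the constraint. Its $\ell_1$ estimate is the input needed to pass from the gradient to the image by the strong Sobolev inequality of \cite{NW13}, as is done in \cite{LCGHY}.

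\item[(v)] For $p=1$, the anisotropic bound of \cite{LCGHY} is $(2+1/a)^{-1/2}$, which exceeds $\sqrt2-1$ when $a\ge1/3$. By Theorem \ref{thm-iso}(ii), it then does not carry over to the isotropic model.
\end{enumerate}
\end{remark}

\subsection{Proofs of Theorems \ref{thm-psv}--\ref{thm-iso}}\label{sub-psvproof}

To avoid the factor $\gamma_r$, we replace the independent sampling of Lemma \ref{lem-complex} by pivotal sampling \cite{DT98,S01}. Its covariance is a graph Laplacian, so its variance is controlled by the RIP of order two. This is what makes the orders $t>2$ accessible.

\begin{lemma}\label{lem-pivot}
Let $\pi\in[0,1]^n$ have an integer sum $k$. Then there is a random $\chi\in\{0,1\}^n$ with exactly $k$ ones such that $\E\chi=\pi$ and, for every matrix $A$,
$$\E\|A(\chi-\pi)\|_2^2\le(1+\delta_2(A))\left(k-\|\pi\|_2^2\right).$$
\end{lemma}

\begin{proof}
Start from $\pi$. While two coordinates $i,j$ lie in $(0,1)$, add a mean-zero random multiple of $e_i-e_j$, which takes the two extreme values that keep the vector in $[0,1]^n$. The process preserves the sum and ends in $\{0,1\}^n$. Each coordinate is a martingale, and each product of two distinct coordinates is a supermartingale.

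Hence the covariance matrix of the final vector $\chi$ has nonpositive off-diagonal entries and zero row sums. It is therefore a nonnegative combination of the matrices $(e_i-e_j)(e_i-e_j)^T$, and its trace is $k-\|\pi\|_2^2$. Apply the RIP to the vectors $e_i-e_j$.
\end{proof}

\begin{proposition}\label{prop-cone}
Let $r=ts\le n$ be an integer with $t\ge4/3$, let $\phi:=\rho_{b,p}$, and suppose that $\delta:=\delta_r(A)<\delta^*:=\delta^*(t,b,p)$. If
$$\sum_{i\le s}(h_i^*)^2=s\quad\text{and}\quad\sum_{i>s}\phi(h_i^*)\le s,$$
then $\|Ah\|_2\ge\Gamma(\delta,\delta^*)\sqrt s$.
\end{proposition}

\begin{proof}
After permuting the columns of $A$ and changing their signs, we may assume that $h=h^*$. For $i>s$, we have $h_i\le1$ and hence $h_i\le\phi(h_i)$. If $h$ is $r$-sparse, the claim follows from the RIP, so we assume that it is not.

Let $m:=r-s$, and choose $\theta>0$ with $\sum_{i>s}\min\{1,h_i/\theta\}=m$. Let $j$ be the number of indices $i>s$ with $h_i\ge\theta$. Set $H:=\{1,\dots,s+j\}$ and $k:=m-j\ge1$, so that $\sum_{i\notin H}h_i=k\theta$. Write
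$$B:=\|h_H\|_2^2\ge s+j\theta^2,\qquad W:=k\theta^2,\qquad V:=\|h-h_H\|_2^2<W .$$
Let $\mu_0\in(0,1/2)$ solve $W\mu_0^2+2B\mu_0=B$, and define
$$\mu:=\max\left\{\mu_0,\frac VW\right\}\in(0,1),\qquad Y:=B+\mu^2W,\qquad q:=\frac{Y}{B+\mu W}\in(0,1).$$
Then $2\mu-q=(W\mu^2+2B\mu-B)/(B+\mu W)\ge0$, with equality if $\mu=\mu_0$. In both cases of the maximum, therefore,
\begin{equation}\label{eq-either}
(2\mu-q)V=(2\mu-q)\mu W .
\end{equation}

\emph{Step 1: a lower bound in terms of $q$.} Apply Lemma \ref{lem-pivot} to $\pi:=(h-h_H)/\theta$, and let $S:=\theta^2\E\|A(\chi-\pi)\|_2^2\le(1+\delta)(W-V)$. The random vectors
$$F:=h_H+\mu\theta\chi\quad\text{and}\quad F':=(q-1)h_H+(q-\mu)\theta\chi$$
are $r$-sparse, and $\E F+\E F'=qh$. By the RIP,
$$\|A\E F\|_2^2+\mu^2S=\E\|AF\|_2^2\ge(1-\delta)Y .$$
By the RIP and \eqref{eq-either},
\begin{align*}
\|A\E F'\|_2^2+\mu^2S&=\E\|AF'\|_2^2+q(2\mu-q)S\\
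&\le(1+\delta)\left[(1-q)^2B+\mu^2W-q(2\mu-q)\mu W\right]\\
&=(1+\delta)\left[Y-2qY+q^2(B+\mu W)\right]=(1+\delta)(1-q)Y .
\end{align*}
The square roots of the two left-hand sides differ by at most $\|A(\E F+\E F')\|_2\le\|Ah\|_2$. Thus
$$\|Ah\|_2\ge\left[\sqrt{1-\delta}-\sqrt{(1-q)(1+\delta)}\right]\sqrt Y .$$
Since $Y\ge s$, it remains to show that $1-q\le c(t,b,p)$.

\emph{Step 2: the number $\zeta:=\mu\theta$ is at most $1$.} If $\mu=V/W$, then $\zeta=\sum_{i\notin H}h_i^2/\sum_{i\notin H}h_i\le1$. If $j\ge1$, then $\zeta\le\theta\le1$.

In the remaining case, $\mu=\mu_0$ and $j=0$. Then $B=s$ and $m\theta=\sum_{i>s}h_i\le s$. The equation for $\mu_0$ gives
$$s=m\zeta^2+\frac{2s\zeta}\theta\ge m(\zeta^2+2\zeta).$$
Since $t\ge4/3$ means $s\le3m$, we again obtain $\zeta\le1$.

\emph{Step 3: comparison with a two-level vector.} The function $\psi(u):=\phi(u)/u$ is convex and nonincreasing on $(0,\infty)$. Indeed, for finite $b$ it is the product of $u^{p-1}$ and $(b+1)/(b+u^p)$, both of which are positive, convex, and nonincreasing; for $b=\infty$ it is $u^{p-1}$. By Jensen's inequality and $V/(k\theta)\le\zeta$,
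$$\sum_{i\notin H}\phi(h_i)=\sum_{i\notin H}h_i\psi(h_i)\ge k\theta\,\psi\Big(\frac V{k\theta}\Big)\ge\frac k\mu\phi(\zeta).$$
Each of the $j$ other indices $i>s$ contributes at least $\phi(\zeta)$. Hence $L:=j+k/\mu$ satisfies $m\le L\le s/\phi(\zeta)$, and
$$1-q=\frac{\mu(1-\mu)W}{B+\mu W}\le\frac{(L-m)\zeta^2}{s+L\zeta^2}\le\frac{\zeta^2[1-(t-1)\phi(\zeta)]}{\phi(\zeta)+\zeta^2}\le c(t,b,p).$$
Here we used that the quotient involving $L$ is increasing in $L$.
\end{proof}

In what follows, $\rho:=\rho_{a,p}$. This function is increasing, concave, and subadditive on $[0,\infty)$. For $U>0$, it satisfies
\begin{equation}\label{eq-scale}
\rho(U\zeta)/\rho(U)=\rho_{a/U^p,\,p}(\zeta).
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm-psv}]
Let $x:=\nabla X$ and suppose that $h:=\nabla\widehat X-x\ne0$. Define $U>0$ by $sU^2=\sum_{i\le s}(h_i^*)^2$. Let $\overline\rho(u):=\min\{\rho(u),u\rho(\tau)/\tau\}$ if $\tau>0$, and $\overline\rho:=\rho$ if $\tau=0$. We claim that
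$$\rho(x_i)-\rho(x_i+h_i)\le\overline\rho(|h_i|)\qquad\text{whenever }x_i\ne0 .$$
For $|h_i|\ge\tau$, this is subadditivity. For $|h_i|<\tau\le|x_i|$, concavity bounds the left-hand side by $|h_i|\rho(x_i)/|x_i|\le|h_i|\rho(\tau)/\tau$.

Since $R(\widehat X)\le R(X)$ and $\overline\rho$ is increasing and concave, it follows that
$$\sum_{i>s}\rho(h_i^*)\le\sum_{i\le s}\overline\rho(h_i^*)\le s\overline\rho(U)=s\frac U{U'}\rho(U'),\qquad U':=\max\{U,\tau\}.$$
By concavity, $\rho(U'h_i^*/U)\le(U'/U)\rho(h_i^*)$. Together with \eqref{eq-scale} and $a/U'^p\le b$, this yields
$$\sum_{i>s}\rho_{b,p}(h_i^*/U)\le\sum_{i>s}\frac{\rho(U'h_i^*/U)}{\rho(U')}\le s .$$
Proposition \ref{prop-cone}, applied to $h/U$, gives $\Gamma(\delta_r(A),\delta^*)\sqrt s\,U\le\|Ah\|_2\le2\epsilon$. Finally, $\zeta^2\le\rho_{b,p}(\zeta)$ on $[0,1]$, so $\|h\|_2^2\le2sU^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-sharp}]
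Let $\zeta$ attain the maximum in \eqref{eq-closed}. Let $\tau':=\tau$ if $\tau>0$, and let $\tau'>0$ be small otherwise. Put $\phi:=\rho(\zeta\tau')/\rho(\tau')$. By \eqref{eq-scale}, $\phi=\rho_{b,p}(\zeta)$ in the first case, and $\phi\to\rho_{b,p}(\zeta)$ as $\tau'\to0$ in the second.

Let $\ell:=\lfloor s/4\rfloor$, and let $\ell'$ be the largest integer with $\ell'\phi<\ell$. Take squares $Q$ and $Q'$ of sides $\ell$ and $\ell'$, separated from each other and from the boundary of the grid. Set $X:=\tau'\mathbf 1_Q$ and $Z:=\zeta\tau'\mathbf 1_{Q'}$. Then $X\in\Sigma_{s,\tau}$ and
$$R(Z)=4\ell'\rho(\zeta\tau')<4\ell\rho(\tau')=R(X).$$
The vector $h:=\nabla Z-\nabla X$ has $4\ell$ entries of modulus $\tau'$ and $4\ell'$ entries of modulus $\zeta\tau'$. As $s\to\infty$, the fraction of $\|h\|_2^2$ carried by its $\lceil ts\rceil$ largest entries is at most
$$\frac{1+(t-1)\zeta^2}{1+\zeta^2/\phi}+o(1).$$
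For $\phi=\rho_{b,p}(\zeta)$, this quotient equals $1-c(t,b,p)$. Lemma \ref{lem-proj} now provides $A$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-comp}]
Suppose that $h\ne0$, let $\sigma:=\sigma_s(X)$, and define $U$ as in the proof of Theorem \ref{thm-psv}. From $R(\widehat X)\le R(X)$, subadditivity, concavity, and $\rho(u)\le(1+a^{-1})|u|^p$, we get
$$\sum_{i>s}\rho(h_i^*)\le s\rho(U)+2(1+a^{-1})\sigma^p .$$
Dividing by $\rho(U)$ and using \eqref{eq-scale}, we obtain
$$\sum_{i>s}(h_i^*/U)^p\le(1+\eta)s,\qquad\text{where }\eta:=\frac{2\sigma^p}s\left(U^{-p}+a^{-1}\right).$$
In particular,
\begin{equation}\label{eq-norms}
\|h\|_1\le(2+\eta)sU\quad\text{and}\quad\|h\|_2^2\le(2+\eta)sU^2 .
\end{equation}
Let $\eta_0:=p\Gamma/9$. By assumption, $2\sigma^p/(as)\le\eta_0/2$. Hence, if $\eta>\eta_0$, then $U^p\le4\sigma^p/(\eta_0s)$.

Suppose instead that $\eta\le\eta_0$. Let $\widetilde h$ be $h$ with its $s$ largest entries removed. Cutting $\widetilde h$ into consecutive groups of $s$ entries, in decreasing order of modulus, gives
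$$\|A\widetilde h\|_2\le\sqrt2\,\|h\|_1/\sqrt s\le3\sqrt{2s}\,U .$$
Let $\vartheta:=1-(1+\eta)^{-1/p}\le\eta/p$. Proposition \ref{prop-cone} with $b=\infty$ applies to $(h-\vartheta\widetilde h)/U$, and so
$$2\epsilon\ge\|Ah\|_2\ge\left(\Gamma-3\sqrt2\,\eta_0/p\right)\sqrt s\,U\ge\tfrac12\Gamma\sqrt s\,U .$$

In both cases, $U_1:=\max\{U,\sigma s^{-1/p}\}\le C(\sigma s^{-1/p}+\epsilon s^{-1/2})$. Since $\eta U^p\le3U_1^p$, \eqref{eq-norms} gives $\|h\|_1\le5sU_1$ and $\|h\|_2^2\le5sU_1^2$, which completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-iso}]
Let $q:=2-\sqrt2$, so that $q/(2-q)=\sqrt2-1$ and $k:=1/q=1+1/\sqrt2$.

(i) Let $X\in\Sigma_{s,0}$, $R(Z)\le R(X)$, and $h:=\nabla Z-\nabla X\ne0$. Let $T$ be the support of $\nabla X$. The blocks that meet $T$ contain at most $2s$ entries, and the sum of their norms decreases by at most $\|h_T\|_1$ in passing from $X$ to $Z$. On each other block, the norm increases by at least $1/\sqrt2$ times the $\ell_1$ norm of $h$ there. Hence
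$$\sum_{i>2s}h_i^*\le\sqrt2\sum_{i\le s}h_i^* .$$
We may assume that $h=h^*$ and $\sum_{i\le s}h_i^2=s$. Then $\sum_{i>2s}h_i\le\sqrt2\,s$, and $\sum_{s<i\le2s}h_i^2=\sigma^2s$ for some $\sigma\in[0,1]$. If $\sigma=0$, the splitting $(h,0)$ gives $\Delta_{2s}(h)=1$.

Otherwise, let $\theta:=\max\{1,k\sigma\}$ and $F:=\theta-1/\sqrt2$. One checks that $\sigma/2\le F\le\theta$. Choose $z$ with
$$\left(\Re z_i,\ |z_i|^2\right):=
\begin{cases}
(kh_i,\ k^2h_i^2)&\text{if }i\le s,\\
(Fh_i/\sigma,\ \theta Fh_i^2/\sigma^2)&\text{if }s<i\le2s,\\
(h_i/2,\ \theta h_i/2)&\text{if }i>2s.
\end{cases}$$
Then $\Re z_i\ge h_i/2$ for all $i$, and
$$\fs(z)\le s+\frac{Fs}\theta+\frac s{\sqrt2\,\theta}=2s,\qquad\|z\|_2^2\le s(k^2+\theta^2).$$
Moreover,
\begin{align*}
\frac{\langle h,2\Re z-h\rangle-q\|z\|_2^2}s&\ge k-1+2F\sigma-\sigma^2-q\theta^2\\
&=\begin{cases}
(1-\sigma)^2/\sqrt2&\text{if }\sigma\ge q,\\
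1/\sqrt2-q+\sigma(q-\sigma)&\text{if }\sigma<q.
\end{cases}
\end{align*}
Both expressions are nonnegative, so Lemma \ref{lem-split} gives $\Delta_{2s}(h)\ge\sqrt2-1$.

(ii) Take squares $Q$ and $Q'$ of sides $\ell$ and $\ell'\le\ell$, separated from each other and from the boundary. Let $o(i):=1$ for odd $i$ and $o(i):=0$ for even $i$. Set
$$X_{i,j}:=\ell\,o(i)\mathbf 1_Q(i,j),\qquad Z_{i,j}:=X_{i,j}+[o(i)+o(j)]\left[\mathbf 1_{Q'}(i,j)-\mathbf 1_Q(i,j)\right].$$
The gradient of $X$ has $\ell^2+O(\ell)$ nonzero entries, so $X\in\Sigma_{s,0}$ for some $\ell=\sqrt s-O(1)$.

At an interior pixel of $Q$, the norm of the gradient changes from $\ell$ to $\sqrt{(\ell-1)^2+1}$. At an interior pixel of $Q'$, it changes from $0$ to $\sqrt2$. At the remaining $O(\ell)$ affected pixels, it changes by $O(1)$. The isotropic TV thus changes by $\sqrt2\,\ell'^2-\ell^2+O(\ell)$, which is negative for some $\ell'=2^{-1/4}\ell-O(1)$.

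The vector $h:=\nabla Z-\nabla X$ has $(2+\sqrt2)s+O(\sqrt s)$ entries of modulus $1$, and $O(\sqrt s)$ further nonzero entries, each of modulus $2$. The fraction of $\|h\|_2^2$ in its $2s$ largest entries therefore tends to $2/(2+\sqrt2)=q$. Lemma \ref{lem-proj} provides $A$, which settles the case $a=\infty$.

For finite $a$, we have $\rho_{a,1}(u)/u\to(a+1)/a$ as $u\to0^+$. Hence the strict inequality persists after both images are multiplied by a sufficiently small positive number.
\end{proof}

\section{Conclusions}\label{sec-con}

Up to the factor $\gamma_r=1+O(r^{-1/2})$, a vector lies in the kernel of a matrix with a given restricted isometry constant exactly when no complex splitting forbids it. Finding the sharp RIP bound of a regularizer thus reduces to minimizing the explicit function $\Delta_r$ over its descent directions, and a matching counterexample then exists automatically.

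For the anisotropic power-scale variation, the sharp bound at orders $ts$ with $t\ge4/3$ is \eqref{eq-closed}. It separates the two parameters: $p$ acts on all images, whereas $a$ acts only through the ratio $a/\tau^p$, where $\tau$ bounds the jumps from below.

Our results concern minimizers and make no claim about the algorithms used to compute them. We have also not found a closed form of \eqref{eq-DR} for the isotropic PSV$_{a,p}$ beyond the case of the isotropic TV.

\end{document}
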